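# Gradient Descent Does Not Oscillate: Directional Convergence Throughout Training, Uniformly in the Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional convergence of neural network weights is usually proved for gradient flow, and for one stage of training at a time. This paper proves a stronger property of gradient descent itself, valid over the whole run. Consider a family of losses definable in a polynomially bounded o-minimal structure, with step sizes at most a fixed fraction of the inverse smoothness constant. We show that the iterates enter and leave each member of a definable family of sets at most $N$ times, where $N$ is independent of the parameters of the loss, the initialization, the step size and the number of iterations. For analytic losses this gives the discrete-time forms of the finiteness conjecture and the Arnold–Thom tangent conjecture, under a sharp step-size condition. For smooth networks, including deep polynomial (Leaky) ReLU networks, it bounds the total rotation of every layer, neuron and gradient for as long as the weights stay bounded, however small the initialization.

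## 1 Introduction

A neural network trained from small initialization selects its features while its weights are still small. Kumar & Haupt (2025a) made this precise for homogeneous networks of degree greater than two. They showed that gradient flow either shrinks the weights or brings their direction close to a Karush–Kuhn–Tucker (KKT) point of the *neural correlation function* (NCF). Their theorem concerns the full weight vector, during a period in which its norm is comparable to the initialization.

One would like to know the same about the rest of training. In the saddle-to-saddle picture, neurons far smaller than the others settle into directions of their own, then grow and change the residual, after which other neurons settle. This raises a basic question: *does training consist of a bounded number of phases, in each of which every layer and every neuron keeps its direction?* The bound should survive as the initialization tends to zero. It should also hold for gradient descent with a fixed step size, because the run then becomes arbitrarily long and finite-time approximation by gradient flow no longer applies.

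We answer this question affirmatively. Our results can be summarized as follows.

- In Theorem 1 we prove that gradient descent does not oscillate. Every definable property of the iterate changes its truth value a bounded number of times. The bound is uniform in the parameters, the step size and the starting point. No homogeneity, genericity or nondegeneracy is assumed.
- In Corollary 2 we deduce that a convergent gradient descent sequence of an analytic function eventually stays inside or outside each subanalytic set, and that its gradients converge in direction. The step-size condition cannot be weakened.
- In Theorem 3 we divide a bounded training run into $O(1/\epsilon)$ phases. In each phase the activation pattern is constant, and all layers, neurons and gradients turn by at most $\epsilon$. Any group of weights that doubles in norm during a phase is aligned with its negative gradient throughout that phase.

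## 2 Related Works

Early alignment was studied for two-layer ReLU networks by Maennel et al. (2018), and for deep homogeneous networks by Kumar & Haupt (2025a). Later work treats the first escape from the origin (Kumar & Haupt, 2025b; Bantzis et al., 2025) and flows started near a sparse saddle (Kumar & Haupt, 2025c). Kunin et al. (2025) propose a description of the whole trajectory of two-layer networks. Ji & Telgarsky (2020) and Cai et al. (2025) prove directional convergence of homogeneous and nearly homogeneous classifiers once the data are separated.

The underlying mathematical problem goes back to Thom. Kurdyka et al. (2000) proved that a convergent analytic gradient trajectory has a limiting secant. They also recorded two stronger conjectures: that it has a limiting tangent, and that it enters and leaves each subanalytic set finitely often. Kurdyka & Parusiński (2006) extended the secant theorem to polynomially bounded structures, and Do et al. (2026) treated definable potentials at infinity. Two recent preprints (arXiv:2612.21513; arXiv:2612.33902) establish non-oscillation of gradient *flow*, for analytic potentials and for $C^1$ potentials definable in any o-minimal structure, respectively.

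For gradient descent, convergence of bounded sequences is classical (Absil et al., 2005; Attouch et al., 2013), and Bégout et al. (2026) study directional alignment in the generic case. We know of no general non-oscillation theorem for the iterates. Such a theorem does not follow from the one for flows by approximation. The direction of a tiny neuron, or the sign of an exponentially small quantity, lies below the discretization error.

Our proof borrows several ideas. Measuring length along a definable curve of smallest gradient is due to Kurdyka (1998) and D'Acunto & Kurdyka (2021), and Daniilidis & Drusvyatskiy (2017) applied it to moving sets. The alternative between having and lacking a best approximation comes from valuation theory (Kaplansky, 1942). We use the preparation theorem of van den Dries & Speissegger (2002), which is also among the references of arXiv:2612.21513. We do not use the continuous-time non-oscillation theorems.

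## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\widehat v=v/\|v\|$, with $\widehat 0=0$. *Definable* means definable in a fixed polynomially bounded o-minimal structure on the real field (van den Dries & Miller, 1996). The reader may take the structure $\mathbb R_{\rm an}$. It contains all semialgebraic functions and all restrictions of analytic functions to compact boxes.

**Problem setup.** We study the iteration
$$x_{k+1}=T_\tau(x_k),\qquad T_\tau=\nabla g_\tau, \tag{1}$$
where $\tau$ is a finite-dimensional parameter.

**Assumption 1.** The functions $g_\tau:\mathbb R^n\to\mathbb R$ are $C^1$ and form a definable family. There is $\mu>0$ such that, for all $\tau,x,\tilde x$,
$$\langle T_\tau x-T_\tau\tilde x,\,x-\tilde x\rangle\ge\mu\|x-\tilde x\|^2,\qquad \|T_\tau x-T_\tau\tilde x\|\le\mu^{-1}\|x-\tilde x\|.$$

Gradient descent on $f$ with step size $\eta$ corresponds to $g=\frac12\|x\|^2-\eta f$. Assumption 1 holds whenever $\eta\operatorname{Lip}(\nabla f)\le1-\mu$, with no convexity required of $f$. The step size and the training data may both be coordinates of $\tau$.

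## 4 Non-Oscillation of Gradient Descent

### 4.1 Main Result

**Theorem 1.** *Suppose Assumption 1 holds, and let $(A_\tau)$ be a definable family of subsets of $\mathbb R^n$. There is an integer $N$ such that, for every $\tau$ and every $x_0$, the sequence (1) has at most $N$ indices $k$ for which exactly one of $x_k,x_{k+1}$ lies in $A_\tau$.*

The sequence need not be bounded. The set $A_\tau$ may refer to $T_\tau$, so the theorem also limits how often a definable quantity switches between increasing and decreasing.

**Corollary 2.** *Let $f$ be real analytic near $x_*$. Suppose gradient descent with step size $\eta>0$ converges to $x_*$, and*
$$\eta\,\lambda_{\max}(\nabla^2f(x_*))<1.$$
*For every set $A$ that is subanalytic near $x_*$, either $x_k\in A$ for all large $k$, or $x_k\notin A$ for all large $k$. Unless the sequence is eventually constant, the directions of $x_k-x_*$ and $\nabla f(x_k)$ converge to the same unit vector.*

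The inequality must be strict. For $f(x)=x^2/2+x^4/4$ and $\eta=1$, the iteration is $x_{k+1}=-x_k^3$. From a small nonzero start it converges to zero and changes sign at every step. Smoothness is also needed, as $f(x)=|x|$ with $x_0=\eta/2$ shows.

#### 4.1.1 Proof Sketch of Theorem 1

If the theorem fails, a limit of increasingly oscillatory orbits gives a filter of definable sets that is recurrent but is not an ultrafilter. We show that recurrence forces it to be an ultrafilter, by enlarging a list $y$ of coordinates known not to oscillate.

At each stage the orbit lies very close to a definable graph over $y$. If there is no best such graph, a geometric argument enlarges $y$. Otherwise, we must show that the displacement from the best graph has a limiting direction, and that its size can be compared with every definable function of $y$.

Rescaling the displacement by a function of $y$ destroys the gradient structure, because the displacement itself influences the next value of $y$. We repair this by replacing the normal spaces of the graph with spheres whose curvature is the logarithmic gradient of the scale. An exact cancellation then shows that the rescaled step is an approximate gradient step (Lemma 8). This holds even when the scale changes by a constant factor in one iteration. A truncated Lyapunov function bounds the length of the rescaled orbit (Lemma 12).

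It remains to exclude repeated excursions between widely separated scales. These must follow finitely many radial channels. We order the channels by potential and show that the orbit cannot move down this order, either during an excursion or between two excursions. This rules out a cycle. Appendix B gives the details.

## 5 Directional Convergence in Neural Networks

Let $\mathcal L(\mathbf w;\mathcal D)$ be the training loss of a fixed architecture on a dataset $\mathcal D$ of fixed size.

**Assumption 2.** The gradient of $\mathcal L$ in $\mathbf w$ is locally Lipschitz in $\mathbf w$, and $\mathcal L$ is definable on each compact box of pairs $(\mathbf w,\mathcal D)$.

This covers networks of any depth with activation $\max(x,\alpha x)^p$, where $p\ge2$ is an integer, trained with square, logistic or cross-entropy loss. It also allows biases, skip connections, tanh, GELU and softmax attention.

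Fix $B>0$ and a compactly supported semialgebraic $C^2$ cutoff $\chi$ that equals $1$ near the ball $\|\mathbf w\|\le B$. A *run* is a finite or infinite gradient descent sequence inside this ball, with $\|\mathcal D\|\le B$ and $\eta\operatorname{Lip}(\nabla(\chi\mathcal L))\le\frac12$. The initialization is arbitrary.

**Theorem 3.** *Suppose Assumption 2 holds. Let $\Phi$ be a vector-valued function of $\mathbf w$ that is definable jointly in $\mathbf w$, $\mathcal D$ and any further parameters. There is a constant $C$, the same for all runs and all values of these parameters, such that the following hold.*

1. *Each coordinate of $\Phi(\mathbf w_k)$ consists of at most $C$ monotone pieces, and*
$$\sum_k\big\|\widehat{\Phi(\mathbf w_{k+1})}-\widehat{\Phi(\mathbf w_k)}\big\|\le C.$$
*In an infinite run, $\Phi(\mathbf w_k)$ is eventually zero or converges in direction.*

2. *For $\epsilon\in(0,\frac1{10})$, the run splits into at most $C/\epsilon$ consecutive phases. In each phase, the direction of $\Phi$, of every subvector $\mathbf a$ of $\mathbf w$, and of every partial gradient $\nabla_{\mathbf a}\mathcal L$ varies by at most $\epsilon$. The signs of the coordinates of $\Phi$ are constant in each phase.*

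3. *If $\|\mathbf a_{k'}\|\ge2\|\mathbf a_k\|>0$ for two indices $k<k'$ of one phase, then throughout that phase*
$$\big\|\widehat{\mathbf a}+\widehat{\nabla_{\mathbf a}\mathcal L}\big\|\le8\epsilon.$$

Taking $\Phi$ to be the vector of preactivations bounds the number of changes of activation pattern. Other choices are the normalized singular values of a layer, the prediction at a test point, and the displacement $\mathbf w-\mathbf w_*$ from an arbitrary saddle.

To compare with early directional convergence, let the network be $L$-homogeneous with $L>2$. Use square or logistic loss, and let $\mathcal N$ be the NCF. Then
$$-\nabla\mathcal L(\mathbf w)=\|\mathbf w\|^{L-1}\big(\nabla\mathcal N(\widehat{\mathbf w})+O(\|\mathbf w\|^L)\big).$$
Part 3 with $\mathbf a=\mathbf w$ says that $\widehat{\mathbf w}$ satisfies the KKT equation of the NCF on the sphere up to an error $O(\epsilon+\|\mathbf w\|^L)$. One step multiplies $\|\mathbf w\|$ by at most $3/2$. So when the norm grows from $\delta$ to a constant, these aligned phases account for all but $O(1/\epsilon)$ of its roughly $\log_2(1/\delta)$ doublings. Part 3 applies equally to a single neuron that grows at a later saddle.

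## 6 Conclusion and Future Directions

Below the step-size threshold, gradient descent on a smooth definable loss passes through a bounded number of qualitatively different phases, regardless of the initialization. The proof gives no effective value for this number, and its dependence on width and depth remains open. It also does not identify the selected directions, so it does not explain why they often have rank one. Finally, it covers exponential-type losses only while the weights stay bounded. Removing this restriction requires going beyond polynomially bounded structures.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
- I. Bantzis, J. B. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.
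- P. Bégout, J. Bolte, T. Mariotti, F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 2021.
- A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier*, 2017.
- T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quad. Mat. 11, 2002.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
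- I. Kaplansky. Maximal fields with valuations. *Duke Math. J.*, 1942.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025a.
- A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025b.
- A. Kumar, J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154, 2025c.
- D. Kunin et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
- K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.
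- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- *Non-oscillation of real analytic gradient trajectories.* arXiv:2612.21513, 2026.
- *Non-oscillation of gradient trajectories for definable potentials.* arXiv:2612.33902, 2026.

## Appendix A: Key Lemmata

### A.1 Definable sets

We use $C^k$ cell decomposition, definable choice, uniform finiteness, and the fact that the frontier of a definable set has smaller dimension (van den Dries & Miller, 1996). We also use two standard consequences, both valid uniformly in definable families.

- In a uniformly bounded family, two points of a connected component can be joined within it by a path of uniformly bounded length.
- A definable set is a finite union of sets that, after permuting coordinates, are graphs of $C^1$ maps with bounded derivative over open sets.

**Lemma 4** (Preparation; van den Dries & Speissegger, 2002). *Let $f_1,\dots,f_k$ be definable functions of $(z,t)\in\mathbb R^q\times\mathbb R$. There is a finite definable cover such that, on each piece,*
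$$f_i(z,t)=|t-\vartheta(z)|^{\lambda_i}\,a_i(z)\,U_i(z,t),\qquad |U_i-1|<\tfrac12.$$
*Here $\lambda_i\in\mathbb R$, all functions are definable, and the graph of $\vartheta$ does not meet the piece.*

### A.2 Germs

Fix a proper filter of definable sets of pairs $(\tau,x)$. A property holds *eventually* if it holds on some member of the filter. It holds *frequently* if its negation does not hold eventually. A *germ* is a definable function of $(\tau,x)$, up to eventual equality.

We write $\xi\preceq\xi'$ or $\xi=O(\xi')$ if $\|\xi\|\le C\|\xi'\|$ eventually, for some real $C$. We write $\xi\prec\xi'$ or $\xi=o(\xi')$ if this holds for every $C>0$. Further, $\xi\asymp\xi'$ means $\xi\preceq\xi'\preceq\xi$, and $\xi\sim\xi'$ means $\xi-\xi'\prec\xi$. All sets and functions may depend on $\tau$. Distances, dimensions and derivatives are taken at fixed $\tau$.

A germ $y$ with values in $\mathbb R^d$ is *tame* if, for every definable $Z$, either $(\tau,y)\in Z$ eventually or $(\tau,y)\notin Z$ eventually. Sets of the first kind are *large*, and together they form the *type* of $y$. The germs $\chi(\tau,y)$, with $\chi$ definable, then form an ordered field $K$. A definable property of $(\tau,y)$ that holds frequently holds eventually. In particular, bounded elements of $K$ converge.

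For large $Z$, let $\delta_Z$ be the distance from $y$ to the complement of $Z$, possibly $+\infty$. We call $y$ *generic* if $\delta_Z>0$ eventually for every large $Z$. A germ is *fine* if it is $o(\delta_Z)$ for every large $Z$. When $d=0$, every germ is fine. A positive fine germ $\ell$ is a *new scale* if every positive $\chi\in K$ satisfies $\ell\prec\chi$ or $\ell\succ\chi$.

**Lemma 5.** *Let $y$ be tame and generic.*

*(a) For each $\chi\in K$ there is a large $Z$ such that $\delta_Z\nabla\chi\preceq\chi$, and such that $\tilde y-y\prec\delta_Z$ implies $\chi(\tilde y)\sim\chi(y)$. Hence fine elements of $K$ have gradient $o(1)$. If $\tilde y-y$ is fine, then $\tilde y$ has the type of $y$.*

*(b) There is no infinite sequence of positive $H_i\in K$ with $H_i\succ H_{i+1}^N\succ1$ for all $i,N\ge1$.*

*(c) Let $\ell$ be a new scale. Then $(y,\ell)$ is tame and generic. Every pair $(\tilde y,\tilde\ell)$ with $\tilde y-y\preceq\ell$ and $0<\tilde\ell\asymp\ell$ has the same type. Each definable $\chi(y,\ell)$ satisfies $\chi\asymp\ell^\lambda\chi_0$ for some $\lambda\in\mathbb R$ and $\chi_0\in K$, and*
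$$\ell\,\nabla_y\chi\prec\chi,\qquad \ell\,\partial_\ell\chi\preceq\chi. \tag{2}$$

*Proof.* (a) Prepare $\chi$ and $\partial_i\chi$ in the variable $y_i$. Let $Z$ be a large piece, restricted so that $\chi$ is $C^1$ there. On the coordinate segment of half-length $\delta_Z/2$ about $y$, the quantity $|y_i-\vartheta|$ varies by a factor at most $3$. So both functions keep their sign, and their size up to a constant factor. The mean value theorem gives $\delta_Z\partial_i\chi\preceq\chi$. Shrink $Z$ so that these bounds hold throughout $Z$ for all $i$. For $\chi\ne0$, integrating $\nabla\log|\chi|$ gives $\chi(\tilde y)\sim\chi(y)$. The other claims follow from the definitions.

(b) Prepare finitely many of the $H_i$ successively in all $q$ coordinates of $(\tau,y)$. Up to bounded factors, they become monomials in $q$ positive germs. So any $q+1$ of them satisfy a nontrivial relation $\sum c_i\log H_i=O(1)$. This is impossible, because the first nonzero term dominates.

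(c) For $\vartheta\in K$, the germ $\ell-\vartheta$ is equivalent to $\ell$ or to $-\vartheta$. By (a), its sign is unchanged when $(y,\ell)$ is replaced by $(\tilde y,\tilde\ell)$. Cell decomposition gives the statements about types, and preparation gives $\chi\asymp\ell^\lambda\chi_0$.

By definable choice, each large set eventually contains the whole box $\|\tilde y-y\|\le C\ell$, $C^{-1}\le\tilde\ell/\ell\le C$, for any fixed $C$. At fixed $\ell$, the functions $\chi$ and $\partial_i\chi$ keep their sign on this box, and their size up to a factor independent of $C$. The mean value theorem gives the first bound in (2). The same argument on $[\ell,2\ell]$ gives the second. ∎

## Appendix B: Proofs Omitted from Section 4

### B.1 A recurrent filter

Suppose Theorem 1 fails. For each $j$, choose a parameter $\tau_j$ and an orbit $(x^j_k)$ whose membership in $A_{\tau_j}$ changes at times $k^j_1<\dots<k^j_j$. Append $j$ to $\tau_j$ as a dummy coordinate. Fix a nonprincipal ultrafilter on the indices $j$.

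Let $\mathcal F$ consist of the definable sets $W$ with the following property: there is $i$ such that, for every $i'>i$ and ultrafilter-almost every $j$,
$$(\tau_j,x_k^j)\in W\quad\text{whenever }k^j_i\le k\le k^j_{i'}.$$
This is a proper filter. The map $T$ is a bi-Lipschitz bijection, and $\mathcal F$ is invariant under $T$ and $T^{-1}$. For a germ $\xi$ we write $\xi^\pm=\xi\circ T^{\pm1}$.

Call a finite sequence of consecutive iterates a *stretch*. The definition of $\mathcal F$ gives the following property.

> **Recurrence.** Given a finite list of frequent properties, every member of $\mathcal F$ contains a stretch in which they occur in the listed order.

Both $x\in A_\tau$ and $x\notin A_\tau$ are frequent. We obtain a contradiction by proving that $x$ is tame.

A *presentation of dimension $d$* consists of a splitting $x=(y,x')$, after a permutation of coordinates, and an element $\varphi\in K^{n-d}$, such that:

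- $y\in\mathbb R^d$ is tame and generic, with field $K$;
- $\nabla\varphi\preceq1$, and $x'-\varphi(y)$ is fine;
- $\chi^+\asymp\chi$ for all $\chi\in K$.

Since $\tau$ is constant along orbits, recurrence gives a presentation of dimension $0$. The main work is the following proposition.

**Proposition 6.** *Consider a presentation with $d<n$, and put $\xi=x'-\varphi(y)$.*

*(a) If $\xi\preceq\rho$ for a fine positive $\rho\in K$, then $\xi/\rho$ converges.*

*(b) Suppose $\xi$ is not eventually zero, and $\xi\preceq\rho$ implies $\xi\prec\rho$ for all positive $\rho\in K$. Then $\|\xi\|$ is a new scale, $\xi^+\asymp\xi$, and $\xi/\|\xi\|$ converges.*

### B.2 Coordinates with curved fibres

Put $p(y)=(y,\varphi(y))$, and let $Q(y)$ be a definable orthonormal frame of the normal space to this graph. Fix a positive $\rho\in K$. Let $a(y)$ be the tangent vector determined by $a\cdot\partial_ip=\partial_i\log\rho$ for all $i$. Define
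$$X(y,u)=p+z,\qquad z=Qu-\psi a,\qquad \psi=\frac{\|u\|^2}{1+\sqrt{1-\|u\|^2\|a\|^2}}. \tag{3}$$
A direct computation gives $\psi=\frac12\|z\|^2$.

The matrix $(\nabla p,Q)$ converges to an invertible matrix $(P_0,Q_0)$ with $P_0^\top Q_0=0$. Lemma 5(a) gives $\nabla Q,a\preceq\delta_Z^{-1}$ and $\nabla a\preceq\delta_Z^{-2}$ for a suitable large $Z$. Therefore
$$DX=(P_0,Q_0)+o(1)\qquad\text{whenever $u$ is fine.} \tag{4}$$
For a small real $c>0$ and a suitable large $Z$, the same bounds keep $DX$ close to $(P_0,Q_0)$ on the tube $\{y\in Z,\ \|u\|<c\delta_Z(y)\}$. Two points of this tube with the same image have $y$-coordinates within $O(c\delta_Z)$ of each other. So $X$ is injective on the tube. By the inverse function theorem, its image contains a ball of radius comparable to $\delta_Z$ about $p(y)$.

From now until the end of Section B.5, $(y,u)$ denotes the coordinates given by $X$. The new $y$ differs from the old one by $O(\xi)$, so it has the same type and still satisfies $\chi^+\asymp\chi$. Also $u=Q_0^\top(0,\xi)+o(\xi)$, and the linear map $\xi\mapsto Q_0^\top(0,\xi)$ is invertible. It therefore suffices to prove Proposition 6 with $u$ in place of $\xi$.

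The points $T^{\pm1}p$ lie within $O(u)$ of $T^{\pm1}x$, so they lie in the tube. Set
$$e_0=\|u(Tp)\|+\|u(T^{-1}p)\|\in K,\qquad\text{so that}\qquad e_0\preceq\|u^-\|+\|u\|+\|u^+\|. \tag{5}$$

**Lemma 7.** *Let $\tilde u$ be a fine germ, along $\mathcal F$ or a finer filter, and write $T X(y,\tilde u)=X(\tilde y^+,\tilde u^+)$. Then $\tilde y^+$ has the type of $y$, and $\chi(\tilde y^+)\sim\chi^+\asymp\chi$ for all $\chi\in K$. Moreover,*
$$\tilde u^+\preceq\|\tilde u\|+e_0,\qquad \tilde u\preceq\|\tilde u^+\|+e_0.$$

*Proof.* Since $\delta_Z^+\asymp\delta_Z$, the same germs are fine for $y$ and for $y^+$. The difference $\tilde y^+-y^+=O(\|u\|+\|\tilde u\|)$ is fine, so Lemma 5(a) applies. For the first bound, compare the image with $Tp(y)$. For the second, compare $X(y,\tilde u)$ with $T^{-1}p(\tilde y^+)$ and use $e_0(\tilde y^+)\asymp e_0$. ∎

We use two kinds of chart. Each has a base point $\zeta$ and a fibre coordinate $v=u/\ell\in M$.

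**Ball chart.** The filter is $\mathcal F$, the base point is $\zeta=y$, and $M$ is a closed ball about $0$ of any fixed radius. The scale $\ell\in K$ is fine, with $\ell\ge\rho$ and $\ell\succeq e_0$. We also require that
$$\text{for each large $Z$ there is $N\ge1$ with}\quad \ell/\rho\preceq(\delta_Z/\ell)^N. \tag{6}$$

**Sphere chart.** The filter is a refinement of $\mathcal F$ along which $\ell=\|u\|$ is a new scale and $\ell\succ e_0$. The base point is $\zeta=(y,\ell)$, and $M$ is the unit sphere.

In Sections B.3 and B.4, $x$ denotes an arbitrary point of the fibre over $\zeta$. We write $\zeta^+(x)$, $v^+$, $u^+$ and $\ell^+(x)$ for the coordinates and scale of $Tx$. A *section* is a definable choice of one point in each fibre. By Lemma 7, every section satisfies $\ell^+\asymp\ell$, and $\zeta^+$ has the type of $\zeta$.

An estimate $A\preceq B$ or $A\prec B$ that holds along every section holds uniformly on the fibres over a large set. Indeed, apply it to a section on which $\min(\|A\|/\|B\|,j)$ is at least half its supremum, where $j\to\infty$ is the dummy parameter. Similarly, $A\le o(B)+O(B')$ along every section gives uniform bounds $A\le\varepsilon B+C_\varepsilon B'$ for each $\varepsilon>0$. We use these facts without further comment.

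### B.3 An approximate potential

The letter $h$ always denotes a bounded definable vector-valued function on the base. To *enlarge* $h$ means to append coordinates to it. Put
$$\alpha(x)=\|v^+-v\|,\qquad \Delta_h(x)=\|h(\zeta^+(x))-h(\zeta)\|_1.$$
Given a section $s$, a nonnegative definable function on the base is *$s$-negligible* if it is at most $\Delta_h(s)$ for some $h$. Such functions are closed under sums and multiplication by positive constants. If $D$ is not $s$-negligible, then $\Delta_h(s)\prec D$ for every $h$.

For points $s$ and $x=p+z$ of one fibre, define
$$Y=p(y^+(s)),\qquad \Lambda=\frac{\ell^+(s)}{\ell},\qquad G(x)=g(x)-Y\cdot z-\frac\Lambda2\|z\|^2,\qquad E_s(x)=\frac{G(x)-G(s)}{\ell^2}.$$
We regard $E_s$ as a function of $v\in M$, and $\nabla E_s$ is its gradient on $M$.

**Lemma 8.** *For each section $s$ there are $\omega_s=\Delta_{h_s}(s)$, for some $h_s$, and a definable function $e_s(x)\ge0$ with the following properties. The function*
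$$D_s(x)=\alpha(x)+\alpha(s)+|E_s(x)|+\omega_s$$
*is bounded. Uniformly for $x,\tilde x$ in one fibre, with coordinates $v,\tilde v$:*

1. *$e_s(x)\le o(D_s(x))+O(\omega_s)$ and $\zeta^+(x)-\zeta^+(s)\preceq\ell D_s(x)$. For every $h$,*
$$h(\zeta^+(x))-h(\zeta^+(s))\prec D_s(x). \tag{7}$$
2. *$E_s(x)-E_s(\tilde x)-E_{\tilde x}(x)\preceq e_s(\tilde x)$.*
3. *$\nabla E_s(\tilde v)\preceq\alpha(x)+e_s(x)+\|\tilde v-v\|$. There are $c,C>0$ such that, whenever $v^+\in M$,*
$$E_s(\tilde v)-E_s(v)\ge c\,\alpha(x)^2-C\big(e_s(x)+\|\tilde v-v^+\|\big)^2. \tag{8}$$
4. *In the ball chart, $\nabla E_s(v)=\Lambda(v^+-v)+o(\alpha(x))+O(e_s(x))$.*

*Proof.* Take $x$ to be a section, and put $F(x)=Tx-Y-\Lambda z$. Then $F=O(\ell)$, so $E_s$ is bounded and has a bounded Lipschitz gradient on $M$. Put $b=\ell a=o(1)$, and include $Q$ and $b$ in $h_s$. A subscript $+$ means evaluation at $\zeta^+(s)$.

*Step 1: differentiating along the base.* Let $\partial$ be a partial derivative in $y$. In both charts $\ell\,\partial\chi\prec\chi$ for every definable function $\chi$ on the base. Hence $\partial z=o(1)$. Since $Y=Ts+O(\ell)$ and $T$ is Lipschitz, we also have $\partial Y=O(1)$. Differentiation gives
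$$\partial G(x)=F(x)\cdot\partial x+Y\cdot\partial p+\big[\Lambda z\cdot\partial p-z\cdot\partial Y-\psi\,\partial\Lambda\big].$$
By (3), $z\cdot\partial p=-\psi\,\partial\log\rho$. Moreover,
$$Q_+^\top\partial Y=0,\qquad Q=Q_++O(\omega_s),\qquad a=\Lambda a_++O(\omega_s/\ell).$$
Thus $z\cdot\partial Y=-\psi\Lambda\,\partial\log\rho_++O(\ell\omega_s)$, and the bracket equals
$$\psi\Lambda\;\partial\log\frac{\rho_+}{\rho\Lambda}+O(\ell\omega_s). \tag{9}$$

In the sphere chart, $\psi$ is the same for $x$ and $s$, so the first term of (9) cancels in $\partial(G(x)-G(s))$. In the ball chart it vanishes if $\ell=\rho$. For a general ball chart, put $H=\ell/\rho\ge1$ and $\nu=H_+/H-1$. By Lemma 5(a) and (6), that term is
$$O(\ell^2|\nu|/\delta_Z)=O(\ell H^{-1/N}|\nu|)=O\big(\ell\,|H_+^{-1/N}-H^{-1/N}|\big).$$
We add $H^{-1/N}$ to $h_s$. In both charts, using $\partial(\ell^2E_s)\prec\ell E_s$, we obtain
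$$P_0^\top\big(F(x)-F(s)\big)=o\big(\|F(x)\|+\|F(s)\|+\ell|E_s(x)|\big)+O(\ell\omega_s). \tag{10}$$

*Step 2: comparing the two images.* Set $\sigma=y^+(x)-y^+(s)$ and $\sigma'=u^+(x)-\Lambda u(x)$. Formula (3) gives $X(y^+(s),\Lambda u)=Y+\Lambda z+O(\ell\omega_s)$. By (4),
$$F(x)=P_0\sigma+Q\sigma'+o(\|\sigma\|+\|\sigma'\|)+O(\ell\omega_s). \tag{11}$$
For $x=s$ we have $\sigma=0$ and $\sigma'\preceq\ell\alpha(s)$. Write $D_s$ for $D_s(x)$. Equations (10) and (11) give
$$\|\sigma\|\le o(\|\sigma\|+\|\sigma'\|+\ell D_s)+O(\ell\omega_s). \tag{12}$$
We claim that
$$\|\sigma'\|\le O(\ell D_s)+o(\|\sigma\|+\|\sigma'\|). \tag{13}$$

In the ball chart $\nabla\ell=o(1)$, so $\sigma'=\Lambda\ell(v^+-v)+o(\sigma)$, which proves (13).

In the sphere chart, $\ell^2E_s(x)=g(x)-g(s)-Y\cdot(x-s)$. Since $\|x-p\|=\|s-p\|$, its derivative in $\ell$ is
$$F(x)\cdot\partial_\ell x-F(s)\cdot\partial_\ell s-\partial_\ell Y\cdot(x-s).$$
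By (2), this derivative is $O(\ell E_s)$, and $\partial_\ell Y=O(1)$. The last term is $O(\ell\omega_s)$, because $x-s$ lies in the range of $Q$ and $Q_+^\top\partial_\ell Y=0$. Applying (2) to $z/\ell$ minus its limit gives $\partial_\ell x=Qv+o(1)$. Hence $F(x)\cdot Qv=O(\ell D_s)+o(F(x))$. By (11), this bounds the component of $\sigma'$ along $v$. The component orthogonal to $v$ is $O(\ell\alpha(x))$. So (13) holds here too.

*Step 3: conclusions.* Define $e_s=(\|\sigma\|+\|F(x)-Q\sigma'\|)/\ell$. Equations (11)–(13) prove the first two claims of part 1. Lemma 5, applied to $h$ minus its limit, gives $\ell\,\nabla_\zeta h=o(1)$. This proves (7).

Replacing $s$ by $\tilde x$ changes $Y$ by $O(\ell e_s(\tilde x))$. In the ball chart it changes $\Lambda$ by $O(e_s(\tilde x))$, and in the sphere chart $\Lambda$ does not affect $E_s$. This proves part 2.

In the ball chart, $\nabla E_s=(Q+o(1))^\top F/\ell$, which gives part 4. Let $x+\Delta x$ be the point of the same fibre with coordinate $v^+$. Then $\Delta x=\ell(Q+o(1))(v^+-v)$, and convexity of $g$ yields
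$$E_s(v^+)-E_s(v)\ge\ell^{-2}\Big(F\cdot\Delta x-\frac\Lambda2\|\Delta x\|^2\Big)\ge\Big(\frac\Lambda2-o(1)\Big)\alpha^2-Ce_s\alpha.$$
In the sphere chart, $Q^\top(Tx-Y)=\ell^+(x)v^++O(\ell e_s)$. Thus $\nabla E_s(v)\preceq\alpha+e_s$, and convexity yields
$$E_s(v^+)-E_s(v)\ge\ell^{-1}(Tx-Y)\cdot Q(v^+-v)\ge\frac{\ell^+(x)}{2\ell}\alpha^2-Ce_s\alpha.$$
Part 3 follows from these bounds, the Lipschitz continuity of $\nabla E_s$, and Young's inequality. If $M$ has only two points, boundedness of $E_s$ suffices. ∎

The next lemma compares different fibres.

**Lemma 9.** *Let $\Phi(\zeta,q)$ be bounded, definable and $1$-Lipschitz in $q$, where $q$ ranges over a fixed bounded definable set. Put $W(x)=\sup_q|\Phi(\zeta^+(x),q)-\Phi(\zeta,q)|$.*

*(a) For each section $x$ there is $h$ with $W(x)\le\Delta_h(x)$.*

*(b) For each section $s$ and each $\varepsilon>0$, there is an $s$-negligible $\omega$ such that $W(x)\le\varepsilon D_s(x)+\omega$ on whole fibres.*

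*Proof.* (a) Choose a definable $q(\zeta)$ that attains at least half the supremum. Then
$$\tfrac12W(x)\le|\Phi(\zeta^+,q(\zeta^+))-\Phi(\zeta,q(\zeta))|+\|q(\zeta^+)-q(\zeta)\|.$$

(b) Let $\omega=\sup_x\max(W(x)-\varepsilon D_s(x),0)$, and choose a section $x$ that attains at least half of it. By (a) and (7), $\omega\le2\Delta_h(s)$. ∎

### B.4 Bounded length in a chart

**Lemma 10.** *There are finitely many sections $s_j$ and a function $h$ such that, uniformly on fibres,*
$$\min_jD_{s_j}(x)\preceq\alpha(x)+\Delta_h(x).$$

*Proof.* The function $\alpha$ is continuous on the compact fibre. It takes only countably many values at its local minimizers, so it is constant on each connected component of the set of local minimizers. Choose one section in each such component.

Given $x$, the component of $\{\alpha\le\alpha(x)\}$ that contains $x$ contains a local minimizer, and hence some $s=s_j$. Join $s$ to $x$ within it by a path of bounded length. Along this path, Lemma 8 gives
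$$\nabla E_s\preceq\alpha(x)+\omega_s+|E_s|.$$
Since $E_s(s)=0$, Gronwall's inequality gives $D_s(x)\preceq\alpha(x)+\omega_s$. Finally, $\omega_s\le\Delta_{h_s}(x)+o(D_s(x))$ by (7). ∎

We call the $s_j$ *reference sections*.

**Lemma 11.** *Let $s$ be a section. Let $D>0$ be a definable function on the base that is not $s$-negligible and satisfies $\alpha(s)\preceq D\preceq1$. All but finitely many real numbers $\theta$ have the following property: over some large set, no step within the chart leads from $E_s/D>\theta$ to $E_s/D\le\theta$.*

We call such a level $\theta$ *one-way*.

*Proof.* Exclude the finite limits of the germs $E_s(s_j)/D$. If the claim fails for another $\theta$, choose a section $x$ of points whose step violates it. Put $U=E_s(x)-\theta D>0$. Then $D_s(x)\preceq\alpha(x)+D+U$. By Lemma 8, $e_s(x)$ and every $\Delta_h(x)$ are $o(\alpha(x)+D+U)$.

Apply Lemma 9(a) to the distance from $q\in M$ to the set $\{E_s\le\theta D\}$, truncated at $1$. It gives a point $\tilde v$ over $\zeta$ with
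$$E_s(\tilde v)\le\theta D,\qquad \tilde v-v^+\prec\alpha(x)+D+U.$$
By (8), $U+\alpha(x)^2\prec\alpha(x)^2+D^2+U^2$. Since $U$ and $D$ are bounded, it follows that $U\prec D$ and $\alpha(x)\prec D$.

Lemma 10 now gives an index $j$ with $D_{s_j}(x)\prec D$. By Lemma 8(2),
$$E_s(x)-E_s(s_j)\prec D+|E_s(s_j)|.$$
Hence $E_s(s_j)/D\to\theta$, which was excluded. ∎

For a nonempty set $J$ of reference indices, put $D_J=\max_{i,j\in J}D_{s_i}(s_j)$. We call $J$ *separated* unless
$$D_J\preceq\alpha(s_j)+\Delta_h(s_j)\quad\text{for some $j\in J$ and some $h$.} \tag{14}$$

If $J$ is separated, then $D_J>0$ and $D_J\sim|E_{s_i}(s_j)|$ for some $i,j\in J$. Put $s_J=s_i$. Since $E_{s_J}(s_J)=0$, the limits of $E_{s_J}(s_j)/D_J$ for $j\in J$ are not all equal. By Lemmas 11 and 8(2), there are a one-way level $\theta_J$ for $E_{s_J}/D_J$ and a constant $\gamma>0$ such that, over a large set and for all $j\in J$,
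$$\Big|\frac{E_{s_J}(s_j)}{D_J}-\theta_J\Big|\ge3\gamma,\qquad |E_{s_J}(x)-E_{s_J}(s_j)|\le|E_{s_j}(x)|+\gamma D_J. \tag{15}$$
We choose $\theta_J$ so that some members of $J$ lie above it and some below. We call them *upper* and *lower*.

**Lemma 12.** *For every $h$ there are a large set and a constant $C$ such that every stretch in the chart over that set satisfies*
$$\sum(\alpha+\Delta_h)\le C,$$
*where the sum runs over its steps. By shrinking the large set, $\sum\Delta_h$ can be made arbitrarily small.*

*Proof.* We prove the first claim for stretches whose points all satisfy
$$\min_{j\in J}D_{s_j}(x)\le C_1\big(\alpha(x)+\Delta_h(x)\big), \tag{16}$$
by induction on $|J|$, for all $C_1$ and $h$. Lemma 10 then gives the general case.

*The case of one section $s$.* By (7) and (16), the points of the stretch satisfy $D_s\le2C_1\alpha+\omega_0$, with $\omega_0$ an $s$-negligible function. We first show that, for every $s$-negligible $\omega$ and every $\varepsilon>0$,
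$$\sum\omega\le C+\varepsilon\sum\alpha \tag{17}$$
over a suitable large set. Choose $h'$ with $\Delta_{h'}(s)\ge\omega+\omega_0$. By tameness, we may change signs so that each coordinate of $h'(\zeta^+(s))-h'(\zeta)$ is nonnegative. By (7), the sum of the coordinates of $h'$ then increases by at least $\omega-\varepsilon\alpha$ at each step. It is bounded, so (17) follows.

We next construct a Lyapunov function. For each value $t$ of $E_s$ on a fibre, definably choose a point $q(t)$ that minimizes $\|\nabla E_s\|$ on $\{E_s=t\}$. On a fixed bounded interval containing all values of $E_s$, put
$$\Psi(\zeta,t)=t+\int_{-\infty}^t\|q'(r)\|_1\,dr,$$
where the integrand is zero wherever $q'$ is undefined. The coordinates of $q$ have boundedly many monotone pieces, so $\Psi$ is bounded and definable. Differentiating $E_s(q(t))=t$ shows that
$$\Psi'(t)\ge1+\frac1{\min_{E_s=t}\|\nabla E_s\|} \tag{18}$$
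for almost every value $t$ of $E_s$.

Let $V=\Psi(\zeta,E_s)$, and fix a small $\varepsilon>0$. Apply Lemma 9(b) to the distance from the graph of $V(\zeta,\cdot)$. Together with Lemma 8(1), it gives an $s$-negligible $\omega$ such that each step of the stretch admits $\tilde v\in M$ with
$$e_s(x)+\|\tilde v-v^+\|+|V(\zeta,\tilde v)-V(\zeta^+,v^+)|\le\varepsilon\alpha+\omega. \tag{19}$$

Let $\widetilde\Psi$ be the primitive of $\min(\Psi',1/\omega)$ that vanishes at $0$, with the convention $1/0=\infty$. It is bounded and definable. We can write $\widetilde\Psi=\Gamma(\zeta,\Psi)$, where $\Gamma$ is bounded, definable and $1$-Lipschitz in its second argument; we extend it by constants outside the range of $\Psi$. Put $\widetilde V=\Gamma(\zeta,V)$. By (19) and Lemma 9(b) applied to $\Gamma$,
$$\widetilde V(\zeta^+,v^+)\ge\widetilde V(\zeta,\tilde v)-2\varepsilon\alpha-\omega-\omega'$$
for some $s$-negligible $\omega'$. There are now two cases.

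- Suppose $\omega<\varepsilon\alpha$. Then (8) gives $E_s(\tilde v)-E_s(v)\ge c\alpha^2/2$. Along a shortest path from $v$ to $\tilde v$, Lemma 8(3) gives $\|\nabla E_s\|\le C\alpha$. By (18), $\widetilde V(\zeta,\tilde v)-\widetilde V(\zeta,v)\ge c'\alpha$, where $c'>0$ does not depend on $\varepsilon$. If $M$ has two points, the same bound follows from $\alpha=2$ and $\Psi'\ge1$.
- Suppose $\omega\ge\varepsilon\alpha$. Then (8) gives $E_s(\tilde v)-E_s(v)\ge-C\omega^2$. Hence $\widetilde V(\zeta,\tilde v)-\widetilde V(\zeta,v)\ge-C\omega$.

In both cases,
$$\widetilde V(\zeta^+,v^+)-\widetilde V(\zeta,v)\ge(c'-2\varepsilon)\alpha-C_\varepsilon(\omega+\omega').$$
Take $\varepsilon<c'/4$, sum over the stretch, and apply (17) to $C_\varepsilon(\omega+\omega')$. This bounds $\sum\alpha$. Then (7) and (17) bound $\sum\Delta_h$.

*The inductive step.* Let $|J|\ge2$. For $i,j\in J$, Lemma 8(2) gives $D_{s_i}(x)\preceq D_{s_j}(x)+D_J$. So an index $j$ may be removed from (16), after enlarging $C_1$ and $h$, provided that $D_J\preceq\alpha(x)+\Delta_h(x)$ whenever $j$ attains the minimum.

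If $J$ is not separated, then (7) shows that the index in (14) can be removed. If $J$ is separated, the stretch splits into an initial part with $E_{s_J}/D_J\le\theta_J$ and a final part with $E_{s_J}/D_J>\theta_J$. On the initial part, (15) gives $D_{s_j}(x)\ge2\gamma D_J$ for every upper $j$, so the upper indices can be removed. On the final part, the lower indices can be removed. The step between the two parts contributes a bounded amount. This completes the induction.

*The last claim.* Subtract its limit from $h$, and put $\tilde h=\operatorname{sign}(h)\sqrt{|h|}$ coordinatewise. Where $\|h\|_\infty\le\varepsilon^2$ at both ends of a step, we have $\Delta_h\le2\varepsilon\Delta_{\tilde h}$. Apply the first claim to $\tilde h$. ∎

### B.5 Proof of Proposition 6

**Part (a).** Build (3) from the given $\rho$, and take $\ell=\rho$. By (5), $e_0\preceq\rho$, so this defines a ball chart. Choose its radius so that it eventually contains $u/\rho$. If $u/\rho$ had two distinct limit points, recurrence would give stretches of arbitrarily large length. This contradicts Lemma 12.

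**Part (b).** Let $\mathcal B$ be the set of positive $\varrho\in K$ for which $\xi\prec\varrho$ fails. For $\varrho\in\mathcal B$ and every real $C$, we have $\|\xi\|>C\varrho$ frequently. In particular, the elements of $\mathcal B$ are fine.

*Step 1: choice of coordinates.* If $\mathcal B$ is empty, take $\rho=1$. Otherwise, choose $\rho\in\mathcal B$ so that (6) holds for all $\ell\in\mathcal B$ with $\ell\ge\rho$. If this were impossible, there would be an increasing sequence $\rho_i\in\mathcal B$ and large sets $Z_i$ such that, for all $N$,
$$\rho_{i+1}/\rho_i\succ(\delta_{Z_i}/\rho_{i+1})^N\succ(\rho_{i+2}/\rho_{i+1})^N.$$
This contradicts Lemma 5(b).

Build (3) from $\rho$, and write $r=\|u\|$. By (5), $e_0\in\mathcal B\cup\{0\}$. Let $\mathcal F'$ be the proper filter generated by $\mathcal F$ and the sets $\{r>\varrho\}$ for $\varrho\in\mathcal B\cup\{0\}$. Along $\mathcal F'$, the germ $r$ is a new scale and $r\succ e_0$, so we have a sphere chart.

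It suffices to show that $\mathcal F'=\mathcal F$. Lemma 7 then gives $r^+\asymp r$, and Lemma 12 with recurrence gives convergence of $u/r$.

If $\mathcal B$ is empty, then $e_0=0$. By Lemma 7, the conditions $r=0$ and $r^+=0$ are eventually equivalent. Recurrence then gives $r>0$ eventually, as required. It remains to derive a contradiction from the assumption that $r\le\rho_0$ frequently, for some $\rho_0\in\mathcal B$.

*Step 2: an annulus.* Let $s_j$ be the reference sections of the sphere chart. Choose $h$ as in Lemma 10, enlarged so that it witnesses (14) for every non-separated $J$. Put $\beta=\alpha+\Delta_h$.

By cell decomposition, each large set of the sphere chart contains an annulus $\{y\in Z,\ \rho_1<r<\rho_2\}$. Here $\rho_1\in\mathcal B$, and $r\prec\rho_2$ along $\mathcal F$, where $\rho_2=\infty$ is allowed. Fix such an annulus and a constant $C_0$ for which the following hold on the annulus.

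- Each point $x$ has a reference index $j$ with $D_{s_j}(x)+\beta(s_j)\le C_0\beta(x)$.
- Every stretch has $\sum\beta\le C_0$.
- Every non-separated $J$ contains an index $j$ with $D_J\le C_0\beta(s_j)$.
- For every separated $J$, the level $\theta_J$ is one-way and (15) holds, with a common $\gamma$.
- For every $j$, we have $\|\zeta^+(x)-\zeta^+(s_j)\|\le C_0rD_{s_j}(x)$ and $D_{s_j}\le C_0$. The coordinate $v_j$ of $s_j$ satisfies $\|r\,\partial_rv_j\|\le1$.

For the rest of the proof, asymptotic statements refer to $\mathcal F$. Choose $\varrho\in\mathcal B$ larger than $\rho_0,\rho_1,\rho$ and $e_0$. Define the relative radius and the radial speed by
$$t=r/\varrho,\qquad m=t^+/t-1.$$
Write $s_j(t)$ and $D_J(t)$ for the values at radius $t\varrho$, and put $m_j(t)=m(s_j(t))$.

By Lemma 7, the last item above, and $\nabla\varrho=o(1)$, there is $C_1\ge1$ with the following property. For each fixed $R$, eventually on $1\le t\le2R$,
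$$|m(x)-m_j(t)|\le C_1D_{s_j}(x),\qquad 1+m\in[C_1^{-1},C_1],\qquad \varrho^+/\varrho\ge C_1^{-1}. \tag{20}$$
By Lemma 7 we may also assume that $t^+\le C_1\max(t,1)$ and $t\le C_1\max(t^+,1)$ eventually. These bounds persist when $\varrho$ is multiplied by a real number greater than $1$.

Prepare $m_j$, $\beta(s_j)$ and $D_J$ in the variable $t$. Each center and each cell boundary is an element of $K$, so it is bounded or tends to infinity in absolute value. Hence there is a real $t_0$ such that, eventually on each fixed interval $[t_0,R]$, each of these functions is within a fixed factor of a monomial $t^\lambda\chi(y)$. After multiplying $\varrho$ by a large real number, we obtain $C_2$, independent of $R$, such that eventually on $[1,2R]$:

- each $m_j$ has constant sign, and $|m_j(t')|\ge|m_j(t)|/C_2$ for $t\le t'\le2t$;
- for each $j$, either $|m_j|\le C_2\beta(s_j)$ throughout, or
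$$\beta(s_j)\le|m_j|/(4C_1)\quad\text{throughout.} \tag{21}$$

For the second item, note that if $m_j\ne0$ then $\beta(s_j)/|m_j|$ is itself comparable to a monomial $t^\lambda\chi$. We get (21) when $\chi\to0$, or when $\chi\asymp1$ and $\lambda<0$. Otherwise the ratio is bounded below. The monomial form also gives $D_J(t)\asymp D_J(2R)$ on $[1,2R]$, with constants that depend on $R$.

*Step 3: radial points.* Fix $\kappa>0$, sufficiently small in terms of $C_0,C_1,C_2$ and $\gamma$. Then fix $R$ with
$$\log R>2\log C_1+C_1(C_0/\kappa+1). \tag{22}$$
Call a point $x$ with $1\le t\le R$ *radial* if $m(x)\ne0$ and $\beta(x)\le\kappa|m(x)|$. Let $j$ be its reference index. By (20), $m_j(t)$ and $m(x)$ have the same sign and differ by a factor at most $2$. Consequently,
$$|E_{s_j}(x)|+\beta(s_j(t))\le2C_0\kappa|m_j(t)|, \tag{23}$$
and so $j$ satisfies (21).

Call $J$ *mixed* if all its indices satisfy (21), all its speeds $m_j$ are nonzero, and both signs occur among them. Comparing two speeds of opposite sign in (20) gives
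$$|m_j(t)|\le C_1D_J(t)\qquad(j\in J,\ J\text{ mixed}). \tag{24}$$

*Step 4: transfer to the inner ball.* Use the ball chart with scale $\varrho$ and radius $2R$. It is admissible by Step 1. We mark its quantities with a bar. Let $J$ be mixed and separated, and put
$$\bar s=s_J(2R),\qquad \bar E=\bar E_{\bar s},\qquad \bar\omega=\bar\omega_{\bar s},\qquad D_*=D_J(2R).$$
If $x$ and $\tilde x$ have the same $y$ and the same relative radius $t$, the definitions give $\bar E_{\tilde x}(x)=t^2E_{\tilde x}(x)$. Also $\bar v=tv$, so
$$\bar v^+-\bar v=tm\,v+t(1+m)(v^+-v). \tag{25}$$

Fix $j\in J$. By (24) and (25), $\bar\alpha(s_j(t))\preceq D_*$ for $1\le t\le2R$. In addition, $|\bar E(s_j(2R))|\le4R^2D_*$. Lemma 8 and Gronwall's inequality along the curve $t\mapsto s_j(t)$ give
$$\bar D_{\bar s}(s_j(t))\preceq D_*+\bar\omega.$$
This curve has velocity $v_j+t\,\partial_tv_j$, whose second term is orthogonal to $v_j$ and has norm at most $1$. By Lemma 8(4), (25) and (21),
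$$\frac{d}{dt}\bar E(s_j(t))=\bar\Lambda t\,(m_j(t)+\epsilon_j(t))+o(D_*)+O(\bar\omega),\qquad |\epsilon_j|\le|m_j|/2. \tag{26}$$

Now let $x$ be radial, with reference index $j$ and relative radius $t$. By Lemma 8(2) and (23),
$$|\bar E(x)-\bar E(s_j(t))|\le2C_0\kappa t^2|m_j(t)|+o(D_*)+O(\bar\omega).$$
The main term of (26) has constant sign. Its integral over $[t,2t]$ has absolute value at least $t^2|m_j(t)|/(2C_1C_2)$. Since $\kappa$ is small, we conclude that
$$\operatorname{sign}(m_j)\big(\bar E(s_j(2R))-\bar E(x)\big)\ge-o(D_*)-O(\bar\omega). \tag{27}$$
The same estimates give $m(x)\preceq D_*$ and $\bar D_{\bar s}(x)\preceq D_*+\bar\omega$.

Suppose $D_*$ is $\bar s$-negligible, and choose $h'(y)$ with $D_*+\bar\omega\le\Delta_{h'}(\bar s)$. By (7), every radial point with reference index in $J$ satisfies
$$\Delta_{h'}(x)\ge\tfrac12\Delta_{h'}(\bar s)>\kappa'|m(x)|$$
for some constant $\kappa'>0$. Choose one pair $h',\kappa'$ that serves all such $J$. Call a radial point *good* if $\Delta_{h'}(x)\le\kappa'|m(x)|$. Thus, eventually, if a mixed separated set $J$ contains the reference index of a good point, its $D_*$ is not $\bar s$-negligible.

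*Step 5: there is no cycle.* Both $t<1$ and $t>R$ are frequent. By recurrence, every member of $\mathcal F$ contains a stretch that crosses the shell $1\le t\le R$ arbitrarily many times, alternately outward and inward. Choose the member so small that all the estimates above hold, as well as the finitely many applications of Lemma 11 below. By Lemma 12 in the ball chart, we may also require $\sum\Delta_{h'}\le\kappa'$ on each crossing.

Within a crossing, the steps with both ends in the shell change $\log t$ by at least $\log R-2\log C_1$ in the direction of the crossing. The steps that start at points which are not good contribute at most $C_1(C_0/\kappa+1)$. By (22), each crossing therefore contains a good point whose radial speed has the sign of that crossing. Select one from each.

With enough crossings, a reference index repeats among the selected points. Let $J$ be the set of indices from one occurrence to the next. It is mixed. It is also separated. Otherwise some $j\in J$ has $D_J\le C_0\beta(s_j)$, and at its selected point (23) and (24) give
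$$|m_j|\le C_0C_1\beta(s_j)\le2C_0^2C_1\kappa|m_j|,$$
which is impossible for small $\kappa$.

Since $J$ has both upper and lower members, the cycle contains consecutive selected points $x_1,x_2$ whose reference indices $i,j$ are upper and lower, respectively. For small $\kappa$, (15), (23) and (24) show that $E_{s_J}/D_J$ lies above $\theta_J$ at $x_1$ and below it at $x_2$.

Suppose $x_1$ belongs to an outward crossing. Then the stretch from $x_1$ to $x_2$ stays in $t\ge1$, and so in the annulus. This contradicts the one-way property of $\theta_J$.

Suppose instead that $x_1$ belongs to an inward crossing. Then that stretch stays in $t\le R$, and $m_i<0<m_j$. By Step 4, $D_*$ is not $\bar s$-negligible, so $\bar\omega\prec D_*$. Equations (27) and (15) give
$$\frac{\bar E(x_1)}{D_*}\ge4R^2(\theta_J+3\gamma)-o(1),\qquad \frac{\bar E(x_2)}{D_*}\le4R^2(\theta_J-3\gamma)+o(1),$$
where each ratio is evaluated at its own base point. Since $\bar\alpha(\bar s)\preceq D_*\preceq1$, Lemma 11 provides a one-way level for $\bar E/D_*$ within $4R^2\gamma$ of $4R^2\theta_J$. The stretch crosses this level downward, a contradiction. ∎

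### B.6 Proof of Theorem 1

Take a presentation of maximal dimension $d$. If $d=n$, then $x$ is tame and we are done. So assume $d<n$. Let $\mathcal A$ be the set of positive $\rho\in K$ for which some $\varphi_\rho\in K^{n-d}$ satisfies $x'-\varphi_\rho\preceq\rho$.

*Step 1: we may choose $\varphi$ so that $x'-\varphi\preceq\rho$ for all $\rho\in\mathcal A$.*

We may assume $\mathcal A\ne\emptyset$. Call a definable set $W\subset\mathbb R^n$ *close* if $\operatorname{dist}(x,W)\preceq\rho$ for all $\rho\in\mathcal A$. Up to $O(\rho)$, this distance equals the distance from $(y,\varphi_\rho)$ to $W$, which belongs to $K\cup\{\infty\}$. So a set that is not close satisfies $\operatorname{dist}(x,W)\succ\rho$ for some $\rho\in\mathcal A$. In particular, a finite union is close only if one of its members is. The whole space is close. Let $W$ be a close set of least dimension $d'$.

Suppose first that $d'>d$. We may take $W$ to be the graph of a map $\tilde\varphi$ with bounded derivative, over an open subset $U$ of a coordinate subspace $\mathbb R^{d'}$. Let $\pi$ be the projection onto that subspace, and let $q$ be a definably chosen point of $\overline W$ nearest to $x$. For definable $Z\subset\mathbb R^{d'}$, the set
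$$W'=\overline W\cap\pi^{-1}(\partial Z\cup\partial U)$$
has dimension less than $d'$. Hence $\operatorname{dist}(q,W')\succ\rho$ for some $\rho\in\mathcal A$, and in particular $q\in W$. Lifting a shortest segment to the graph shows that $\operatorname{dist}(\pi q,\partial Z\cup\partial U)\succ\rho$.

The points $\pi x$, $\pi q$ and $\pi(y,\varphi_\rho)$ are within $O(\rho)$ of each other, so they have the same membership in $Z$. The last of them is tame. Hence $\pi x$ is tame and generic. The residual of $x$ from the graph $W$ is $O(x-q)$, so it is fine for $\pi x$. By Lemma 5(a), each definable $\chi(\pi x)$ is equivalent to $\chi(\pi(y,\varphi_\rho))\in K$ for a suitable $\rho$. Hence $\chi^+\asymp\chi$. We have found a presentation of dimension $d'>d$, which is impossible.

Therefore $d'\le d$. Add the graph of $\varphi$ to $W$ and take the closure. Let $q=(\tilde y,q')$ be a nearest point to $x$. Then $x-q$ is fine, and it is $O(\rho)$ for all $\rho\in\mathcal A$. Over a large set, $W$ is a finite union of graphs of maps $\varphi_i(y)$. So $q'=\varphi_i(\tilde y)$ frequently, for some $i$.

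On this frequent set, Lemma 5(a) shows that $(\varphi_i-\varphi)(y)$ is fine. This is a statement in $K$, so it holds along $\mathcal F$. Hence $\nabla\varphi_i\preceq1$, and $x'-\varphi_i$ is fine. On the same frequent set we now have $x'-\varphi_i(y)\preceq x-q$, and thus $\varphi_i-\varphi_\rho\preceq\rho$ for each $\rho\in\mathcal A$. This is again a statement in $K$. Replacing $\varphi$ by $\varphi_i$ completes Step 1.

*Step 2: we may choose $\varphi$ so that $x'-\varphi\prec\rho$ for all $\rho\in\mathcal A$.*

This already holds unless $\mathcal A$ has a least element $\rho$ up to $\asymp$, and that element is fine. In that case, Proposition 6(a) gives $(x'-\varphi)/\rho\to c$ for a real vector $c$. Replace $\varphi$ by $\varphi+c\rho$. Its derivative is still bounded, by Lemma 5(a).

*Step 3: the residual $\xi=x'-\varphi$ is eventually zero.*

Otherwise Proposition 6(b) applies. Let $\xi/\|\xi\|\to\nu$, and permute coordinates so that $\nu_1\ne0$. Then $|\xi_1|$ is a new scale, and $\xi_1$ has constant sign. Since $\nabla\varphi$ is bounded, Lemma 5(c) shows that $(y,x'_1)$ is tame and generic, and that $\delta_Z\succeq\|\xi\|$ for each of its large sets $Z$.

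For $i\ge2$, define
$$\tilde\varphi_i(y,x_1')=\varphi_i(y)+\frac{\nu_i}{\nu_1}\big(x_1'-\varphi_1(y)\big).$$
These functions have bounded derivatives. Their residuals are $o(\xi)$, and hence fine for $(y,x_1')$. Every element of the new field is comparable to $\|\xi\|^\lambda\chi$ for some $\chi\in K$, so it is comparable to its own shift. This is a presentation of dimension $d+1$, which contradicts maximality.

Hence $x=(y,\varphi(y))$ eventually, and $x$ is tame. This contradicts Section B.1. ∎

### B.7 Proof of Corollary 2

The Hessian of $g=\frac12\|x\|^2-\eta f$ at $x_*$ is positive definite. Write $g$ as its second-order Taylor polynomial plus a remainder. Multiply the remainder by a semialgebraic $C^2$ cutoff, rescaled to radius $\varepsilon$ about $x_*$. The resulting function is definable in $\mathbb R_{\rm an}$ and agrees with $g$ near $x_*$. Its Hessian is everywhere within $O(\varepsilon)$ of $\nabla^2g(x_*)$. For small $\varepsilon$, Theorem 1 applies and gives the first claim.

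Apply that claim to the level sets and sublevel sets of the coordinates of $\widehat{\nabla f}$. It follows that $\nabla f(x_k)$ is eventually zero, or its direction converges to a unit vector $\nu$. In the second case, the identity $x_k-x_*=\eta\sum_{i\ge k}\nabla f(x_i)$ shows that the direction of $x_k-x_*$ also converges to $\nu$. ∎

## Appendix C: Proofs Omitted from Section 5

**Proof of Theorem 3.** Let $\tau$ consist of $\mathcal D$, $\eta$ and the further parameters of $\Phi$. The step-size condition is definable. Every run is an orbit segment of (1) for $g=\frac12\|\mathbf w\|^2-\eta\chi\mathcal L$, and this family satisfies Assumption 1 with $\mu=\frac12$.

For a definable scalar function $\phi$, apply Theorem 1 to the set $\{\phi\circ T>\phi\}$. This shows that $\phi(\mathbf w_k)$ has boundedly many monotone pieces. If $|\phi|\le1$, its total variation is therefore bounded. Applying this to the coordinates of $\Phi$ and of $\widehat\Phi$ proves part 1.

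Apply part 1 to $\Phi$, to each of its coordinates, and to the finitely many subvectors and partial gradients. The sum of all their directional variations is bounded. Start a new phase whenever the variation accumulated in the current phase would exceed $\epsilon$. This gives $O(1/\epsilon)$ phases and proves part 2.

For part 3, let $i$ be any index of the phase. The difference $\mathbf a_{k'}-\mathbf a_k$ is a nonzero sum of positive multiples of the vectors $-\nabla_{\mathbf a}\mathcal L(\mathbf w_j)$. So it is a positive multiple of a vector within $\epsilon$ of the unit vector $-\widehat{\nabla_{\mathbf a}\mathcal L(\mathbf w_i)}$. Since $\|\mathbf a_{k'}\|\ge2\|\mathbf a_k\|$, it is also $\|\mathbf a_{k'}\|-\|\mathbf a_k\|$ times a vector within $3\epsilon$ of $\widehat{\mathbf a_i}$. Normalization at most doubles each of these errors, which gives the bound $8\epsilon$. ∎
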